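# The Cost of a Characterized Limit for Methods Involving Two Resolvent Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an error bound with constant $\kappa$, alternating resolvents converge linearly to a common zero of two maximal monotone operators, but the limit is not determined by the starting point and the solution set. We show that this defect cannot be removed without losing the linear rate. Let the Hilbert space be separable and infinite-dimensional, let $\kappa\ge2$, and let the starting point lie within distance $R$ of the solution set. Consider deterministic methods with Borel rules that evaluate $N$ resolvents with step sizes at most $\beta\in[1,\infty]$. The least worst-case distance to a solution selected by *any* rule depending only on the starting point and the solution set is, up to absolute constants,
$$R\min\Big\{1,\ \kappa\big/\sqrt{N\min\{N,\beta\}}\Big\}.$$
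The nearest solution attains this order. In particular, Halpern-type alternating resolvents are optimal for unit steps, and the optimal order for projections onto two linearly regular convex sets is $1/N$. A method whose limit is selected in this way cannot have a faster asymptotic rate on every problem of the class, even with problem-dependent constants.

## 1. Introduction

Consider two closed convex sets $K_1,K_2$ in a real Hilbert space $H$, a starting point $u$, and the problem
$$\text{find } x\in K_1\cap K_2. \tag{1.1}$$
For subspaces, von Neumann [1] proved that alternating projections converge strongly to the solution nearest to $u$. For general convex sets with a common point, the convergence is weak [2] and need not be strong [3].

Replacing normal cones by maximal monotone operators $A$ and $B$ leads to the problem
$$\text{find } x\in F:=A^{-1}(0)\cap B^{-1}(0) \tag{1.2}$$
and to the method of alternating resolvents [4],
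$$z_0=u,\qquad z_{n+1}=J_1^AJ_1^Bz_n, \tag{1.3}$$
where $J_\mu^A=(I+\mu A)^{-1}$.

Boikanyo [5] names two drawbacks of (1.3): strong convergence can fail, and the limit is not characterized. He removes both by anchoring in the manner of Halpern [6]. A basic instance of his algorithm is
$$h_0=u,\qquad h_n=\frac{1}{n+1}\,u+\frac{n}{n+1}\,J_1^AJ_1^Bh_{n-1}, \tag{1.4}$$
which converges strongly to the projection $P_Fu$.

The two drawbacks can be separated by assuming the error bound
$$\operatorname{dist}(x,F)^2\le\kappa^2\big(\|x-J_1^Ax\|^2+\|x-J_1^Bx\|^2\big)\qquad\text{for all }x\in H. \tag{1.5}$$
For (1.1), this is linear regularity of the two sets. Under (1.5), the sequence (1.3) converges strongly and linearly [7, 8], so only the second drawback remains. The anchored sequence (1.4) loses the linear rate: even for $K_1=K_2=\{0\}$ it equals $u/(n+1)$.

We ask whether a better method can have both a characterized limit and a linear rate. We give "characterized" a very weak meaning: for fixed $u$, the limit depends on the operators only through $F$. The algorithm of [5] has this property, as do the methods of Haugazeau and Dykstra (see [9]) and viscosity methods with a fixed contraction [10]. The selection rule need not be variational, continuous, or invariant under isometries.

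Our purpose is to show that the answer is negative and to find the optimal rate. Put
$$\varepsilon_N:=\min\left\{1,\ \frac{\kappa}{\sqrt{N\min\{N,\beta\}}}\right\}. \tag{1.6}$$
Let $H$ be separable and infinite-dimensional. Consider problems that satisfy (1.5) with $\kappa\ge2$ and have $\operatorname{dist}(u,F)\le R$. For deterministic methods with Borel rules and step sizes at most $\beta\in[1,\infty]$, we prove the following.

- For every method and every $N$, there are two problems with the same solution set such that no solution is closer than $cR\varepsilon_N$ to both outputs after $N$ evaluations. Here $c>0$ is absolute (Theorem 3.1).
- If the method has a characterized limit, every prescribed rate $o(\varepsilon_N)$ fails on a single problem (Theorem 3.2).
- The order $R\varepsilon_N$ is attained, with limit $P_Fu$, by (1.4) when $\beta<2$ and by a splitting method with growing steps when $\beta\ge2$ (Theorems 3.3 and 3.4).

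Thus, for fixed $\kappa$ and $R$, approaching an unspecified solution to accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ evaluations. Approaching a characterized one takes order $\varepsilon^{-2}$ evaluations with bounded steps and order $\varepsilon^{-1}$ with unrestricted steps. No characterization is cheaper than the nearest point by more than a constant factor.

Earlier quantitative work includes rates of metastability for anchored alternating resolvents [11] and the optimal $O(1/N)$ fixed point residual of Halpern's iteration [12, 13]. These are not rates for the distance to the limit. For the nearest point in (1.1), accelerated dual methods give the order $1/N$ when multipliers exist [14, 15]. Ouyang and Xu [16] proved lower bounds for strongly convex problems with affine constraints. Closest to our setting, Pang [17] studied rates of Haugazeau-type methods under linear regularity and limitations of methods that meet the constraints one at a time. Our solution set is a perturbed and truncated cone of the kind he used for that purpose.

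In [14–17] the target is a prescribed minimizer. The main new point here is a lower bound for all selection rules at once, on problems that (1.3) solves at a linear rate. We represent one solution set by two pairs of operators that disclose its facets in opposite orders, one per evaluation. Comparing two runs also underlies the study of reproducibility under inexact oracles [18]; our oracles are exact. Hiding directions by a random rotation is a standard device of oracle complexity [19, 20]. The upper bounds use familiar tools, in particular the splitting step of Davis and Yin [21].

## 2. Preliminary Results

Throughout, $u$ is fixed and $F$ denotes the solution set (1.2). If $A$ is maximal monotone, then $T=J_\mu^A$ and $T=I-J_\mu^A$ are everywhere defined and firmly nonexpansive:
$$\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2. \tag{2.1}$$
If $A$ has a zero, then $J_t^Au\to P_{A^{-1}(0)}u$ strongly as $t\to\infty$. Every resolvent of a normal cone $N_C$ equals $P_C$. See [9] for these facts.

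**Definition 2.1.** The class $\mathcal P(\kappa,R)$ consists of the pairs $(A,B)$ of maximal monotone operators for which $F\ne\emptyset$, $\operatorname{dist}(u,F)\le R$, and (1.5) holds. Its subclass $\mathcal P_0(\kappa,R)$ consists of the pairs of normal cones.

**Definition 2.2.** At its $k$th call, a *$\beta$-method* chooses one of the two operators, a point $q_k$, and a finite step size $0<\mu_k\le\beta$. It receives the value at $q_k$ of the corresponding resolvent and then outputs a point $x_k$. All choices and outputs are Borel functions of the answers received so far.

The method has a *characterized limit* on a class of pairs if, for each pair in the class, $(x_k)$ converges weakly to a point $x_\infty\in F$, and pairs with the same $F$ give the same $x_\infty$.

There is no restriction on memory or computation. Queries need not lie in the span of earlier answers, and the rules may depend on $u,\kappa,R,\beta$.

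**Lemma 2.3** (Rockafellar [22]; Rockafellar and Wets [23, Theorem 12.43]). *In Euclidean spaces the following hold.*

(i) *If $S,T$ are maximal monotone and $D(S)\cap\operatorname{int}D(T)\ne\emptyset$, then $S+T$ is maximal monotone.*

(ii) *If $S$ is maximal monotone, $\Lambda$ is linear and surjective, and $b$ is a vector, then $x\mapsto\Lambda^*S(\Lambda x+b)$ is maximal monotone.*

The next lemma collects standard consequences of the error bound.

**Lemma 2.4.** *Let $(A,B)\in\mathcal P(\kappa,R)$, $p=P_Fu$, and $x\in H$. Then*
$$\langle u-p,x-p\rangle\le R\operatorname{dist}(x,F). \tag{2.2}$$
*Moreover, if $y=J_1^Bx$, $z=J_1^Ay$, and $D^2=\|x-y\|^2+\|y-z\|^2$, then*
$$\operatorname{dist}(z,F)\le\kappa D,\qquad \|z-f\|^2\le\|x-f\|^2-D^2\quad(f\in F). \tag{2.3}$$

*Proof.* Inequality (2.2) follows from $\langle u-p,P_Fx-p\rangle\le0$. Since $\|y-J_1^By\|\le\|x-y\|$, the error bound at $y$ gives $\operatorname{dist}(z,F)\le\operatorname{dist}(y,F)\le\kappa D$. Two applications of firm nonexpansiveness give the remaining inequality. □

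In particular, $(1+\kappa^{-2})\operatorname{dist}(z,F)^2\le\operatorname{dist}(x,F)^2$. The distance from the sequence (1.3) to each point of $F$ is nonincreasing. Hence this sequence converges to some $z_\infty\in F$, and
$$\|z_n-z_\infty\|\le2\operatorname{dist}(z_n,F)\le2R(1+\kappa^{-2})^{-n/2}. \tag{2.4}$$

We now construct two pairs with the same solution set, taking $u=0$. Fix $N\ge1$, $\kappa\ge2$, and $\beta\in[1,\infty]$, and put $m=2N$ and $K=\kappa/800$. Let $X=V\oplus W$ be an orthogonal sum of two Euclidean spaces of dimension $d\ge m$. Let $f_1,\dots,f_m$ be orthonormal vectors in $W$.

*Case 1: $\beta\ge N$.* Set
$$L=\min\{K/(2\sqrt m),\sqrt m\},\qquad\omega=0,\qquad w_i=L(2f_1+\dots+2f_{i-1}+f_i).$$

*Case 2: $\beta<N$.* Set
$$L=\min\{K/\sqrt\beta,\sqrt m\},\qquad\omega=K^2,\qquad w_i=Kf_1.$$

In both cases,
$$\|w_i\|\le K\quad(1\le i\le m),\qquad \frac{\varepsilon_N}{3200}\le\frac{L}{\sqrt m}\le1. \tag{2.5}$$

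Choose $\lambda>1$ with $\lambda^m\le2$ and $m(\lambda^m-1)\le L^2/2$, and let
$$\Gamma=(\lambda^{|i-j|})_{i,j=1}^m+L^2I.$$
The first summand differs from the matrix of ones by at most $L^2/2$ in operator norm. Therefore
$$\frac{L^2}{2}I\le\Gamma\le\frac{5m}{2}I. \tag{2.6}$$
Choose $a_1,\dots,a_m\in V$ with Gram matrix $\Gamma$. These vectors are linearly independent, and reversing their order leaves the Gram matrix unchanged. Define
$$b_i=\lambda^{-i}\in[1/2,1],\qquad v_i=b_ia_i+w_i,$$
$$\Psi_i(y,g)=\langle v_i,y\rangle-b_i+\omega(2g_1+\dots+2g_{i-1}+g_i).$$

For $1\le k\le m$, define an operator $A_k$ on $X$ as follows. We have $r\in A_ky$ if and only if $\|y\|\le5$ and
$$r=\nu y-\sum_{i=1}^kg_iv_i \tag{2.7}$$
for numbers $\nu,g_1,\dots,g_k\ge0$ that satisfy
$$\nu(5-\|y\|)=0,\qquad\Psi_i(y,g)\ge0,\qquad g_i\Psi_i(y,g)=0\quad(1\le i\le k). \tag{2.8}$$
Put $A^+=A_m$ and $B=N_V$. Define $A^-$ in the same way as $A^+$, with $(a_m,\dots,a_1)$ in place of $(a_1,\dots,a_m)$ and all other data unchanged.

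**Lemma 2.5.** *The operators $A_k$ and $A^-$ are maximal monotone. Both pairs $(A^\pm,B)$ belong to $\mathcal P(\kappa,2)$ and have the solution set*
$$F=\{y\in V:\ \|y\|\le5,\ \langle a_i,y\rangle\ge1\text{ for all }i\}. \tag{2.9}$$
*In Case 1 they belong to $\mathcal P_0(\kappa,2)$.*

*Proof.* By symmetry, it suffices to treat $A_k$ and $A^+$. Let $z_*=(2/m)\sum_ia_i$. All entries of $\Gamma$ are at least $1$, so with (2.6) we get
$$\langle a_i,z_*\rangle\ge2,\qquad\|z_*\|\le\sqrt{10}<4. \tag{2.10}$$

Let $M$ be the $k\times k$ matrix given by $(Mg)_i=\omega(2g_1+\dots+2g_{i-1}+g_i)$. Since $\langle Mg,g\rangle=\omega(\sum_i g_i)^2\ge0$, the operator $S=(M+N_{\mathbb R_+^k})^{-1}$ is maximal monotone. The map $\Lambda y=(-\langle v_i,y\rangle)_{i\le k}$ is surjective. With $b=(b_i)_{i\le k}$, the operator $A_k$ is the sum of $\Lambda^*S(\Lambda\,\cdot+b)$ and the normal cone of the ball of radius $5$. The point $z_*$ lies in the domain of the first summand and in the interior of the ball. Lemma 2.3 gives maximality.

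Now let $k=m$ and $r\in A^+y$. By (2.7), (2.8), and (2.10),
$$9\|r\|\ge\langle r,y-z_*\rangle\ge\sum_ig_ib_i+\langle Mg,g\rangle+5\nu\ge\frac12\sum_ig_i+5\nu. \tag{2.11}$$
Thus $r=0$ forces $g=0$ and $\nu=0$, and the zero set of $A^+$ is
$$\{y:\ \|y\|\le5,\ \langle v_i,y\rangle\ge b_i\text{ for all }i\}.$$
In Case 1, $A^+$ is the normal cone of this set. Intersecting the set with $V$ gives (2.9). Since $z_*/2\in F$, we have $\operatorname{dist}(0,F)\le2$.

It remains to prove (1.5). Given $x\in X$, put
$$y=J_1^{A^+}x,\qquad r=x-y,\qquad r'=x-P_Vx,\qquad\bar y=P_Vy,$$
and let $D^2=\|r\|^2+\|r'\|^2$. Since $x-\bar y=r'+P_Vr$ is an orthogonal sum, $\|x-\bar y\|\le D$. Also $\|y-\bar y\|\le\|r\|+\|r'\|$.

In Case 2, take the inner product of (2.7) with $f_1$ and use (2.11). This gives $K\sum_ig_i\le\|r\|+5\nu\le10\|r\|$. Hence $(Mg)_i\le20K\|r\|$ in both cases. From $\Psi_i(y,g)\ge0$ we obtain
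$$b_i(1-\langle a_i,\bar y\rangle)\le(Mg)_i+\langle w_i,y-\bar y\rangle\le K(21\|r\|+\|r'\|).$$
Thus $\langle a_i,\bar y\rangle\ge1-\tau$ for all $i$, where $\tau=2K(21\|r\|+\|r'\|)$. By (2.10), the point $(\bar y+\tau z_*)/(1+\tau)$ belongs to $F$ and lies within $9\tau$ of $\bar y$. Consequently,
$$\operatorname{dist}(x,F)\le D+9\tau\le(1+379K)D\le\kappa D. \qquad\square$$

We next randomize the construction by applying independent Haar-distributed orthogonal maps of $V$ and $W$ to $(a_i)$ and $(f_i)$, respectively. The operator $B$ is not random. The following lemma is the key to the lower bounds.

**Lemma 2.6.** *Let $\gamma\in(0,1)$, and let $d$ be sufficiently large in terms of $N,\kappa,\beta,\gamma$. For every $\beta$-method on $X$, with probability at least $1-\gamma$, its outputs $x_N^\pm$ on $(A^\pm,B)$ satisfy*
$$\max\{\|x_N^+-z\|,\|x_N^--z\|\}\ge\frac{\varepsilon_N}{19200}\qquad\text{for all }z\in F. \tag{2.12}$$

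*Proof.* Put $S_k=\operatorname{span}\{a_i,f_i:i\le k\}$, with $S_0=\{0\}$, and let $E=S_m$.

*Step 1: three properties of the construction.* Let $k<i\le m$. For $j<k$, we have $\langle b_ia_i,a_j\rangle=\lambda^{-j}=\langle b_ka_k,a_j\rangle$ and $\langle w_i-w_k,f_j\rangle=0$. Hence
$$v_i-v_k\perp S_{k-1}. \tag{2.13}$$
Next,
$$\langle v_i-v_k,v_k\rangle=-\lambda^{-2k}L^2+\langle w_i-w_k,w_k\rangle.$$
The last term equals $L^2$ in Case 1. It vanishes in Case 2, where $\omega\ge\beta L^2$. In both cases,
$$\omega+\mu\langle v_i-v_k,v_k\rangle\ge0\qquad\text{for all finite }\mu\text{ with }0<\mu\le\beta. \tag{2.14}$$
Finally, $b_k-b_i\ge(\lambda-1)/2$ and $\|v_i-v_k\|\le2(1+L+K)$. Setting
$$\delta=\min\left\{\frac{\lambda-1}{40(1+L+K)},\ \frac{L}{300\sqrt m}\right\},$$
we therefore have
$$b_k-b_i\ge10\delta\|v_i-v_k\|. \tag{2.15}$$

*Step 2: an auxiliary run.* Run the method, answering its $k$th call with $A_k$ in place of $A^+$ whenever it asks for the first operator. Let $q_1,\dots,q_N$ be the query points, and write $q_{N+1}$ for the final output. The operator $A_k$ involves only $a_i,f_i$ with $i\le k$. Hence $q_k$ is a measurable function of the $a_i,f_i$ with $i<k$.

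Put $q_k^\perp=q_k-P_{S_{k-1}}q_k$, and let $e_1,\dots,e_m$ be the Gram–Schmidt orthonormalization of $a_1,\dots,a_m$. Condition on the $a_i,f_i$ with $i<k$. Each of $e_k,\dots,e_m$ is then uniform on the unit sphere of $V\cap S_{k-1}^\perp$, and each of $f_k,\dots,f_m$ is uniform on the unit sphere of $W\cap S_{k-1}^\perp$. The conditional expectation of $\|P_Eq_k^\perp\|^2$ is therefore
$$\frac{m-k+1}{d-k+1}\|q_k^\perp\|^2\le\frac md\|q_k^\perp\|^2.$$
Take $d\ge2(N+1)m/(\gamma\delta^2)$. By Markov's inequality, with probability at least $1-\gamma/2$,
$$\|P_Eq_k^\perp\|\le\delta\|q_k^\perp\|\qquad(1\le k\le N+1). \tag{2.16}$$

*Step 3: under (2.16), the auxiliary run is the true run.* Let $y=J_\mu^{A_k}q_k$ be an auxiliary answer, with multipliers $\nu,g_1,\dots,g_k$. Then
$$y=\theta\Big(q_k+\mu\sum_{j\le k}g_jv_j\Big),\qquad\theta=(1+\mu\nu)^{-1}\in(0,1].$$
Projecting onto $E^\perp$ gives $5\ge\|y\|\ge\theta(1-\delta)\|q_k^\perp\|$. Thus $\theta\|q_k^\perp\|\le10$.

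Extend $g$ by setting $g_i=0$ for $i>k$. Since $v_j\in S_{k-1}$ for $j<k$, relations (2.13)–(2.16) give, for $i>k$,
$$\begin{aligned}
\Psi_i(y,g)-\Psi_k(y,g)&=b_k-b_i+\theta\langle v_i-v_k,q_k^\perp\rangle+g_k\big(\omega+\theta\mu\langle v_i-v_k,v_k\rangle\big)\\
&\ge b_k-b_i-10\delta\|v_i-v_k\|\ge0.
\end{aligned}$$
So (2.8) holds for all $i\le m$, which means that $y=J_\mu^{A^+}q_k$. By induction on $k$, the two runs coincide. In particular, $x_N^+=q_{N+1}$.

*Step 4: the outputs cannot approximate the same solution.* Let $Q$ be the projection onto $\operatorname{span}\{a_1,\dots,a_m\}$, and put
$$U^+=\operatorname{span}\{a_1,\dots,a_N\},\qquad U^-=\operatorname{span}\{a_{N+1},\dots,a_m\}.$$
The reversed sequence $(a_m,\dots,a_1)$ has the same distribution as the original one, so Steps 2 and 3 also apply to $A^-$. Using (2.16) with $k=N+1$ for both runs, we find that with probability at least $1-\gamma$,
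$$\operatorname{dist}(Qx_N^\pm,U^\pm)\le\delta\|x_N^\pm\|\qquad\text{for both signs}. \tag{2.17}$$

Let $z\in F$ and write $Qz=\sum_i\xi_ia_i$. Each coordinate of $\Gamma\xi$ is at least $1$, so (2.6) gives $\|\xi\|\ge2/(5\sqrt m)$. It also gives
$$\operatorname{dist}(Qz,U^+)^2\ge\frac{L^2}{2}\sum_{i>N}\xi_i^2,\qquad\operatorname{dist}(Qz,U^-)^2\ge\frac{L^2}{2}\sum_{i\le N}\xi_i^2.$$
One of these two distances is therefore at least $L\|\xi\|/2\ge L/(5\sqrt m)$. Let $x$ be the output with the corresponding sign. By (2.17) and $\|z\|\le5$,
$$\|x-z\|\ge\|Qx-Qz\|\ge\frac{L}{5\sqrt m}-\delta(5+\|x-z\|).$$
The choice of $\delta$ yields $\|x-z\|\ge L/(6\sqrt m)$. Now (2.12) follows from (2.5). □

**Remark 2.7.** Two operations transfer these examples to $H$.

(i) *Scaling.* Replacing each operator $T$ by $x\mapsto\rho T(x/\rho)$, with $\rho>0$, multiplies all distances by $\rho$. It preserves (1.5), the step sizes, and the property of being a normal cone. Hence Lemmas 2.5 and 2.6 hold for $\mathcal P(\kappa,R)$ with the lower bound $cR\varepsilon_N$, where
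$$c:=1/40000.$$

(ii) *Direct sums.* Suppose that $(A^{(j)},B^{(j)})\in\mathcal P(\kappa,R_j)$ on spaces $H_j$, with $u=0$ and $\sum_jR_j^2\le R^2$. The blockwise resolvents are nonexpansive and fix a square-summable sequence, so they map $\bigoplus_jH_j$ into itself. The direct sums of the operators are therefore maximal monotone. Summing (1.5) over the blocks shows that they form a pair in $\mathcal P(\kappa,R)$. Its solution set consists of the square-summable sequences of block solutions. Direct sums of normal cones are normal cones.

If all blocks but one are fixed, a $\beta$-method on the sum induces a $\beta$-method on the remaining block. The induced method evaluates the other resolvents internally and projects its queries and outputs onto that block.

## 3. Main Results

In this section $H$ is separable and infinite-dimensional, and $R>0$. We begin with the lower bound for a fixed number of evaluations, which requires no convergence assumption.

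**Theorem 3.1.** *Let $\kappa\ge2$, $\beta\in[1,\infty]$, and $N\ge1$. For every $\beta$-method there are pairs $(A^+,B),(A^-,B)\in\mathcal P(\kappa,R)$ with the same solution set $F$ such that*
$$\max\{\|x_N^+-z\|,\|x_N^--z\|\}\ge cR\varepsilon_N\qquad\text{for all }z\in F. \tag{3.1}$$
*The operator $B$ is the normal cone of a closed subspace. If $\beta\ge N$, both pairs belong to $\mathcal P_0(\kappa,R)$.*

*Proof.* Translate so that $u=0$. Write $H=X\oplus X^\perp$, where $X$ is the space of Lemma 2.6 for $\gamma=1/2$. Use the scaled random operators on $X$ and the zero operators on $X^\perp$. By Remark 2.7 and Lemma 2.6, the components of the two outputs in $X$ satisfy the required inequality with positive probability. Fix such a realization. Projection onto $X$ does not increase distances, so (3.1) follows. □

The pairs in Theorem 3.1 depend on $N$. This leaves open the possibility of linear convergence on each problem, with constants that depend on the problem. The next theorem excludes it.

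**Theorem 3.2.** *Let $\kappa\ge2$ and $\beta\in[1,\infty]$. Suppose that a $\beta$-method has a characterized limit on $\mathcal P(\kappa,R)$. For every positive sequence $(\delta_N)$ with $\delta_N/\varepsilon_N\to0$, there is a pair in $\mathcal P(\kappa,R)$ on which*
$$\limsup_{N\to\infty}\frac{\|x_N-x_\infty\|}{\delta_N}=\infty. \tag{3.2}$$
*For $\beta=\infty$, the statement also holds with $\mathcal P_0(\kappa,R)$ in both the hypothesis and the conclusion.*

*Proof.* Take $u=0$. Choose $N_1<N_2<\cdots$ with $\delta_{N_j}\le4^{-j}\varepsilon_{N_j}$, and put $R_j=2^{-j}R$. For each $j$, take an independent copy of the random construction with parameters $N_j$, $R_j$, and $\gamma=1/2$, on a finite-dimensional space $H_j$. Identify $H$ with $\bigoplus_jH_j$.

In each block, choose between $A^+$ and $A^-$ by an independent fair sign, and run the method on the direct sum. This pair belongs to $\mathcal P(\kappa,R)$, and to $\mathcal P_0(\kappa,R)$ if $\beta=\infty$. Its solution set does not depend on the signs, and hence neither does $x_\infty$. As a weak limit of measurable functions with values in a separable space, $x_\infty$ is measurable. Consider the events
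$$\Omega_j=\{\|x_{N_j}-x_\infty\|\ge cR_j\varepsilon_{N_j}\}.$$

Condition on all blocks other than the $j$th, including their signs, and apply Lemma 2.6 to the induced method on $H_j$. The $j$th component of $x_\infty$ is a solution in that block, and it is the same for both values of the $j$th sign. Thus, with probability at least $1/2$ over the rotations of that block, $\Omega_j$ occurs for at least one value of the sign.

It follows that $\mathbb P(\Omega_j)\ge1/4$ for all $j$, and so $\mathbb P(\limsup_j\Omega_j)\ge1/4$. For any realization in this event, $\|x_{N_j}-x_\infty\|/\delta_{N_j}\ge cR2^j$ for infinitely many $j$. □

On the pair given by Theorem 3.2, the plain method (1.3) still satisfies the linear estimate (2.4).

We turn to matching upper bounds. The first concerns (1.4). This is the odd subsequence of algorithm (1.6), (1.7) of [5] with unit steps, no errors, and, in the notation of that paper, $\alpha_n=1/(n+1)$ and $\delta_n=\lambda_n=0$.

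**Theorem 3.3.** *If $(A,B)\in\mathcal P(\kappa,R)$, the sequence (1.4) satisfies*
$$\|h_n-P_Fu\|\le R\min\left\{1,\sqrt{\frac{1+\kappa^2}{n+1}}\right\}. \tag{3.3}$$

*Proof.* Let $p=P_Fu$. The bound $\|h_n-p\|\le R$ follows by induction from nonexpansiveness. Apply Lemma 2.4 with $x=h_{n-1}$. Since $(n+1)(h_n-p)=(u-p)+n(z-p)$, we obtain
$$\begin{aligned}
(n+1)^2\|h_n-p\|^2&\le R^2+2n\kappa RD+n^2\big(\|h_{n-1}-p\|^2-D^2\big)\\
&\le n^2\|h_{n-1}-p\|^2+(1+\kappa^2)R^2.
\end{aligned}$$
Summation gives (3.3). □

To benefit from larger steps, let $\beta\ge2$ and put $\hat A=I-J_1^A$ and $\hat B=I-J_1^B$. The identity
$$J_s^{\hat A}=\frac{I+sJ_{s+1}^A}{s+1}$$
shows that one evaluation of $J_s^{\hat A}$ costs one call with step size $s+1$. The same holds for $\hat B$.

Start from $(y,h)=(u,0)$. In stage $j=1,2,\dots$, set $\ell=2^j$ and $s=\min\{\ell,\beta\}-1$, and repeat $5\ell$ times the update $(y,h)\mapsto(y^+,h^+)$ given by
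$$\begin{aligned}
y'&=J_s^{\hat B}\big(y+\ell^{-1}(u-y)-sh\big),\\
y^+&=J_s^{\hat A}(y'+sh),\\
h^+&=h+s^{-1}(y'-y^+).
\end{aligned} \tag{3.4}$$
This is a Davis–Yin step [21] for a Tikhonov regularization of $\hat A+\hat B$. Let $x_N$ be the value of $y$ at the end of the last stage completed within $N$ calls, and let $x_N=u$ if no stage has been completed. This defines a $\beta$-method that uses neither $\kappa$ nor $R$.

**Theorem 3.4.** *Let $\beta\in[2,\infty]$, and let $A,B$ be maximal monotone with $F\ne\emptyset$. The outputs of (3.4) converge strongly to $P_Fu$. If moreover $(A,B)\in\mathcal P(\kappa,R)$ with $\kappa\ge1$, then*
$$\|x_N-P_Fu\|\le170R\varepsilon_N\qquad(N\ge1). \tag{3.5}$$

*Proof.* Let $p=P_Fu$. By (2.1), the maximal monotone operator $\hat A+\hat B$ has zero set $F$. For $t>0$, put
$$p_t=J_t^{\hat A+\hat B}u,\qquad D_t^2=\|\hat Ap_t\|^2+\|\hat Bp_t\|^2,\qquad G_t=\langle u-p,p_t-p\rangle.$$
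Then $G_t\to0$ as $t\to\infty$. Taking the inner product of $p_t-u+t(\hat A+\hat B)p_t=0$ with $p_t-p$ gives
$$\|p_t-p\|^2+tD_t^2\le G_t. \tag{3.6}$$
If $(A,B)\in\mathcal P(\kappa,R)$, then $G_t\le R\|p_t-p\|$, and $G_t\le\kappa RD_t$ by (2.2) and (1.5). Together with (3.6), these give
$$G_t\le R^2\min\{1,\kappa^2/t\}. \tag{3.7}$$

Fix a stage and let $t=\ell s$. Introduce the differences
$$Y=y-p_t,\qquad Y'=y'-p_t,\qquad Y^+=y^+-p_t,$$
$$Z=h-\hat Ap_t,\qquad Z^+=h^+-\hat Ap_t.$$
By (3.4), we have $h^+=\hat Ay^+$ and
$$Y'+s(\hat By'-\hat Bp_t)=(1-\ell^{-1})Y-sZ,\qquad Y^++sZ^+=Y'+sZ.$$
Using (2.1) for $\hat A$ and then the monotonicity of $\hat B$, we get
$$\begin{aligned}
\|Y^+\|^2+s(s+2)\|Z^+\|^2&\le\|Y'+sZ\|^2\\
&\le2(1-\ell^{-1})\langle Y,Y'\rangle-\|Y'\|^2+s^2\|Z\|^2\\
&\le(1-\ell^{-1})^2\|Y\|^2+s^2\|Z\|^2\\
&\le(1-\ell^{-1})\big(\|Y\|^2+s(s+2)\|Z\|^2\big).
\end{aligned} \tag{3.8}$$
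The last step uses $s\le\ell-1$.

Write $s_j,t_j$ for the parameters of stage $j$, and define
$$\|(y,h)\|_j^2=\|y\|^2+s_j(s_j+2)\|h\|^2.$$
By (3.8), stage $j$ multiplies the distance to $(p_{t_j},\hat Ap_{t_j})$ in this norm by at most $e^{-5/2}<1/12$. Since $s_j(s_j+2)\le3t_j/2$, inequality (3.6) shows that this point lies within $(3G_{t_j}/2)^{1/2}$ of $(p,0)$. For $j\ge2$, the inequalities $1\le s_{j-1}\le s_j\le2s_{j-1}+1$ imply
$$\|\cdot\|_j\le\sqrt5\,\|\cdot\|_{j-1},\qquad t_j\le6t_{j-1}.$$

Let $e_j$ be the distance in $\|\cdot\|_j$ from the state after stage $j$ to $(p,0)$, and let $e_0=\|u-p\|$. We have shown that
$$e_j\le\frac{\sqrt5}{12}\,e_{j-1}+\frac{13}{12}\Big(\frac32G_{t_j}\Big)^{1/2}\qquad(j\ge1). \tag{3.9}$$
Hence $e_j\to0$, which proves strong convergence.

Now assume (3.7) and $\kappa\ge1$. Put $\eta_0=1$ and $\eta_j=\min\{1,\kappa/\sqrt{t_j}\}$. Since $t_1=2$, we have $\eta_{j-1}\le\sqrt6\,\eta_j$ for all $j\ge1$. As
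$$\frac{3\sqrt{30}}{12}+\frac{13}{12}\sqrt{\frac32}<3,$$
induction in (3.9) gives $e_j\le3R\eta_j$.

Stage $j$ uses $10\cdot2^j$ calls. If it is the last stage completed within $N$ calls, then $N<40\cdot2^j$, and
$$t_j\ge\frac12\,2^j\min\{2^j,\beta\}\ge\frac{N\min\{N,\beta\}}{3200}.$$
Since $3\sqrt{3200}<170$, this proves (3.5). If no stage has been completed, then $N<20$ and $\varepsilon_N\ge1/20$, so (3.5) is immediate. □

By a *selection* we mean an arbitrary map $\sigma$ that assigns to each nonempty closed convex set $F$ a point $\sigma(F)\in F$. It may depend on $u$.

**Corollary 3.5.** *For $\kappa\ge2$, $\beta\in[1,\infty]$, and $N\ge1$,*
$$cR\varepsilon_N\le\inf_{\sigma}\ \inf_{\beta\text{-methods}}\ \sup_{(A,B)\in\mathcal P(\kappa,R)}\|x_N-\sigma(F)\|\le170R\varepsilon_N.$$
*The upper bound holds with $\sigma(F)=P_Fu$ and with one method for all $N$.*

*Proof.* For the lower bound, take $z=\sigma(F)$ in Theorem 3.1. For the upper bound, use Theorem 3.4 if $\beta\ge2$. If $1\le\beta<2$, Theorem 3.3 with $x_N=h_{\lfloor N/2\rfloor}$ gives the bound $3R\varepsilon_N$. □

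Step sizes play no role for normal cones. Taking $\beta=\infty$ in Theorems 3.1, 3.2, and 3.4 therefore settles the question for the feasibility problem (1.1).

**Corollary 3.6.** *Let $\kappa\ge2$. Consider deterministic methods with Borel rules that access two closed convex sets through their projections, where $(N_{K_1},N_{K_2})\in\mathcal P_0(\kappa,R)$. After $N$ projections, the least worst-case distance to a selection from $K_1\cap K_2$ is $R\min\{1,\kappa/N\}$, up to absolute constants. No method with a characterized limit on this class converges linearly on all its members, or at any prescribed rate $o(1/N)$, even with constants depending on the sets.*

**Remark 3.7.** The same rate governs limits that are only approximately characterized. Suppose that the limits of a method, on pairs with the same $F$, are solutions that differ by at most $\eta$. By Theorem 3.1, its worst-case distance to its own limit after $N$ calls is at least $cR\varepsilon_N-\eta$.

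Conversely, one may run the method of Corollary 3.5 until $170R\varepsilon_N\le\eta/2$ and then continue with the iteration in (1.3). From that point on the convergence is linear, and the limit is within $\eta/2$ of $P_Fu$.

**Remark 3.8.** The estimate in Lemma 2.6 is uniform over methods. By Fubini's theorem, Theorem 3.1 therefore extends to randomized methods whose rules are jointly measurable in the seed and the answers. For each $\gamma\in(0,1)$ there are fixed pairs $(A^\pm,B)$ for which (3.1) holds with probability at least $1-\gamma$, when the two runs use the same seed.

**Remark 3.9.** The lower bounds use dimensions that grow with $N$, and they make no assertion about asymptotic rates in a fixed finite dimension. They also require solution sets that are not affine. If $F$ is an affine subspace, the limit of (1.3) is $P_Fu$ (see [8]), and (2.4) gives a linear rate under (1.5). Thus a characterized limit and a linear rate coexist in the regular case of von Neumann's setting, whereas by Corollary 3.6 no method has both on all linearly regular pairs of convex sets.
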